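# AN EXPECTED LINEAR-TIME ALGORITHM FOR A CLASS OF INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing a prescribed number of ones from each row of an $m\times n$ 0–1 matrix so that the largest column total is as small as possible. Dung solved it in $O(m^2n^2)$ operations, and recent flow algorithms solve it in time $mn\log^{O(1)}(m+n)$. We give a Las Vegas word-RAM algorithm with expected running time $O(mn)$, provided that $\min(m,n)\ge 2^{(\log_2\log_2(m+n))^7}$. This is optimal when the matrix is given as an array. The solution found also minimizes the sorted vector of column totals lexicographically.

**Key words:** integer programming, load balancing, lexicographic optimum, linear-time algorithm.

## 1 INTRODUCTION

Let $A=(a_{ij})$ be an $m\times n$ matrix of nonnegative integers, and let $p_1,\dots,p_m$ be integers with $0\le p_i\le\sum_j a_{ij}$. We study the problem

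$$(P)\qquad \max_{1\le j\le n}t_j\to\min,\qquad t_j=\sum_{i=1}^m x_{ij},\tag{1}$$

subject to

$$\sum_{j=1}^n x_{ij}=p_i,\qquad 0\le x_{ij}\le a_{ij},\qquad x_{ij}\text{ integer}.\tag{2}$$

For a 0–1 matrix this is the problem of Dung [6]. Student $i$ must take $p_i$ of the subjects acceptable to him, and the *load* $t_j$ is the size of class $j$. We call a feasible solution *balanced* if it minimizes $\sum_j\varphi(t_j)$ for every convex function $\varphi$. The choice $\varphi(t)=(n+1)^t$ shows that a balanced solution minimizes the largest load, then the second largest, and so on.

Put $N=m+n$, and let $E$ be the number of nonzero entries. Nghia and Dung [16] reduced the 0–1 problem to logarithmically many maximum flows, and [6] gives a direct $O(m^2n^2)$ algorithm. When all $p_i=1$, balanced solutions are the optimal semi-matchings of Harvey et al. [11], which Fakcharoenphol, Laekhanukit and Nanongkai [7] find in time $O(E\sqrt N\log N)$. See [8] for the general theory.

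The best bounds known to us come from general flow algorithms. They are $(E+N^{1.5})\log^{O(1)}N$ by van den Brand et al. [2], $(E+N)^{1+o(1)}$ by Chen et al. [3], and $(E+N)\log^{O(1)}N$ by Wice [19]. On a dense matrix, each exceeds the input size by at least a polylogarithmic factor.

We remove this factor. Throughout, we assume

$$\min(m,n)\ge 2^{(\log_2\log_2N)^7},\qquad 1\le U:=\max a_{ij}\le\log^{O(1)}N,\tag{3}$$

and use a RAM with $\Theta(\log N)$-bit words and random words. The algorithm has three features.

1. It always returns an optimal solution, and its expected running time is $O(mn)$. The matrix may be far from square: (3) allows, for instance, $n=m^{\varepsilon}$ for any fixed $\varepsilon>0$.
2. The solution is balanced (Proposition 10).
3. The same time suffices for the objective $\max_jf_j(t_j)$ proposed in [6], when the $f_j$ are nondecreasing, polynomially bounded integer functions that can be evaluated in constant time (Proposition 11).

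The method solves many flow problems on small subnetworks and searches the matrix for the arcs they need. The search builds on the idea of Larsen and Williams [13] of inspecting only entries not seen before. The subnetworks are selected by path following with a weighted barrier in the manner of Lee and Sidford [14], which we average over small random submatrices. A related use of one-sided potential differences appears in Li [15]. The outer halving of load intervals follows [7].

## 2 PRELIMINARY RESULTS

We may assume that $N$ is large. Put

$$L=\lceil\log_2N\rceil,\qquad k=2^{\lceil\log_2L\rceil^2},$$

and let $\tilde O$ hide powers of $L$. We often use that $L^{O(1)}=k^{o(1)}$ and that, by (3), $N\,2^{O(\log^3k)}\le mn/k$.

A *line* is a row or a column, and $|u|$ is the number of cells of line $u$. A *rectangle* is the product of a set of rows and a set of columns. "With high probability" (whp) means with probability $1-N^{-\Omega(1)}$. A run relies on $k^{O(1)}$ such events, so all of them hold with probability $1-o(1)$. We analyze each run up to the first failure.

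We use three known results.

**(T1)** [19, Theorem 2.1] A minimum-cost flow and optimal vertex prices, in a multigraph of size $\mu\le N^{O(1)}$ with integer data of magnitude $N^{O(1)}$, can be found in expected time $\tilde O(\mu)$.

**(T2)** The product of 0–1 matrices of sizes $Z\times Z^{0.1}$ and $Z^{0.1}\times Z$ has a Boolean circuit of size $Z^2\log^{O(1)}Z$, constructible in time $Z^{O(1)}$. This is Coppersmith's algorithm [5], in the Turing machine implementation of [20], converted to a circuit by [17].

**(T3)** [10, Theorem 1] Put each of at most $S$ keys into five distinct random buckets out of $10S$. Repeatedly remove a key that is alone in some bucket. With probability $1-O(S^{-3})$, all keys are removed.

### Optimality and an initial solution

The *residual network* of a feasible $x$ has the lines as vertices. Cell $(i,j)$ gives an arc $j\to i$ of capacity $x_{ij}$ and an arc $i\to j$ of capacity $a_{ij}-x_{ij}$. Arcs of capacity zero are omitted. The following criterion is standard; compare [6, 8, 11].

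**Proposition 1.** *If no residual path leads from a column $j$ to a column $j'$ with $t_j\ge t_{j'}+2$, then $x$ is balanced.*

**Proof.** For any feasible $x'$, the difference $x'-x$ decomposes into residual cycles and unit paths from columns that lose load to columns that gain load. By convexity, the change of $\sum_j\varphi(t_j)$ is at least the sum over these paths of
$$[\varphi(t_{j'}+1)-\varphi(t_{j'})]-[\varphi(t_j)-\varphi(t_j-1)]\ge0.\qquad\square$$

**Transformation B.** We are given a feasible $x$, a partition of the lines into *blocks*, and integer targets $0\le z_j\le N^{O(1)}$. Keep only the residual arcs inside blocks. Add *terminal arcs* of capacity $(t_j-z_j)_+$ from a source to column $j$, and of capacity $(z_j-t_j)_+$ from column $j$ to a sink. Update $x$ by an integer maximum flow, and return the set $C$ of lines on the source side of a minimum cut.

Afterwards, no residual arc inside a block leaves $C$. Also $t_j\ge z_j$ in $C$, and $t_j\le z_j$ outside $C$.

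We shall perform this transformation quickly when the flow value is small. The next proposition provides a starting point for which it is small.

**Proposition 2.** *Fix a positive integer constant $c$ and integers $0\le z_j\le mU$. Let $D(x)=\sum_j(t_j-z_j)_+^2/(m^2n)$, and let $D^*$ be its minimum subject to (2). Whp, $D^*$ can be estimated within $k^{-c}$ in time $Nk^{O(1)}$, and a feasible $x$ with $D(x)\le D^*+k^{-c}$ can be found in time $O(mn)$.*

**Proof.** We use the Frank–Wolfe method [9] with sampling. Let $K=k^{2c+1}$, let $w(x)$ be the vector of line averages of $x$, and put
$$f(w)=\frac1n\sum_j(w_j-z_j/m)_+^2+\frac Km\sum_i(w_i-p_i/n)^2 .$$

Start with $w^0=0$. For $\tau=1,\dots,K^2$, let $x^\tau$ minimize $\nabla f(w^{\tau-1})\cdot w(x)$ over $0\le x\le A$. Its entries are $a_{ij}$ or $0$, according to the sign of a row number plus a column number, so $N$ numbers describe it. Estimate each coordinate of $w(x^\tau)$ within $K^{-2}$ from $K^5$ random cells. Let $w^\tau$ be the mean of the first $\tau$ estimates.

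On $[0,U]^N$, the gradient of $f$ has $\ell_1$-norm $\tilde O(K)$, and the second derivative along any chord is $\tilde O(K)$. Hence convexity gives
$$\tau\,(f(w^\tau)-D^*)\le(\tau-1)(f(w^{\tau-1})-D^*)+\tilde O(1/K+K/\tau).$$
The final vector $w$ therefore has $f(w)\le D^*+\tilde O(1/K)$. Our estimate is the first term of $f(w)$.

For each cell independently, take $x_{ij}=x^\tau_{ij}$ with a uniformly random $\tau$. By Hoeffding's inequality, $\|w(x)-w\|_\infty\le2K^{-2}$ whp. The total error in the row sums is then $\tilde O(mnK^{-1/2})$. Correct each row by adding or removing units. The resulting feasible $x$ has $D(x)$ within $\tilde O(K^{-1/2})$ of the estimate. Since $D(x)\ge D^*$, both claims follow. $\square$

### Listing cells not seen before

The listing step of [13] must be refined so that each reported cell costs constant time.

**Proposition 3.** *Suppose at most $k$ sets of cells arrive one at a time, each given as the complement of a union of at most $k^2$ rectangles. On each arrival, the $\nu$ cells of the set that belong to no earlier set can be listed, correctly whp, in expected time $O(\nu+mn/k)$.*

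**Proof.** The indicator $g$ of the new cells is an AND of at most $k$ ORs of rectangle indicators, with one OR negated. It can be evaluated at one cell in time $O(k^3)$.

Apply the Razborov–Smolensky construction [18], replacing each gate by a polynomial of degree $O(\log k)$ in random parities of its inputs. This gives a random polynomial $\tilde g$ over $\mathbb F_2$, of degree $O(\log^2k)$, that errs at any given cell with probability at most $k^{-20}$. Each monomial is a rectangle indicator. Thus $\tilde g$ is an explicit sum of $2^{O(\log^3k)}$ matrices of rank at most one.

Partition the rows and the columns at random into groups of $k^3$, padding with dummy lines that have no new cells. This divides the matrix into *tiles* of $k^6$ cells. Estimate the density of $g$ within $1/k$ by sampling. Hoeffding's inequality, applied to the rows and then to the columns of a tile, gives a number $S$ with
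$$k^5\le S\le k^6\big(\nu/(mn)+O(1/k)\big)$$
such that whp no tile has more than $S$ new cells.

We claim that any $L$ given linear functionals of a tile of $\tilde g$ can be evaluated on all tiles in time $\log^{O(1)}k$ per tile. For one functional, the values form a matrix product of inner dimension $2^{O(\log^3k)}$. Cut this product into squares of side $Z=2^{O(\log^3k)}$ and apply (T2). Run the $L$ circuits simultaneously in the bit positions of a word. Preparing the factors costs $N2^{O(\log^3k)}$, which is negligible.

Give each position in a tile a label consisting of its index and $30\log_2k$ random check bits, and assign it five of $10S$ buckets. For each bucket, form the XOR of the labels of its positions with $\tilde g=1$. These are $O(S\log k)$ linear functionals, so they cost $S\log^{O(1)}k/L=O(S)$ per tile.

Perform the removals of (T3), for at most $O(S)$ steps, treating a bucket as a singleton when its content is a label. Each test errs with probability at most $k^{-30}$. We obtain the correct list for the tile with probability $1-O(k^{-14})$.

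To detect failures, take $3L$ independent random linear functionals. Their values on every tile of $g$ are obtained whp by majority over $L$ independent copies of $\tilde g$, at cost $\tilde O(1)$ per tile. Their values on the proposed list cost $O(S)$ word operations. Whp, the comparison exposes every wrong list. Such a tile is evaluated directly in time $O(k^9)$, at negligible expected cost. Summing $O(S)$ over the tiles proves the bound. $\square$

### Random submatrices

An *$h$-sample* consists of $h$ rows and $h$ columns chosen independently and uniformly. Repeated lines count as distinct copies.

**Proposition 4.** *Suppose an $h$-sample contains a cell of a set $T$ with probability less than $1/4$. Call a line $u$ exceptional if it has more than $|u|/h$ cells in $T$. Then at most $m/h$ rows and $n/h$ columns are exceptional, and at most $mn/h^2$ cells of $T$ lie on no exceptional line.*

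**Proof.** With more exceptional rows or columns, the probability would be at least $(1-1/e)^2>1/4$.

Let $\xi$ count the sampled cells of $T$ that lie on no exceptional line, and let $\mu=\mathbb E\xi$. Then $\mathbb E\xi^2\le3\mu+\mu^2$, so $\Pr(\xi>0)\ge\mu/(3+\mu)$. Hence $\mu<1$. $\square$

Let $G$ be a bipartite graph on the rows and columns, and let $X$ be a $k$-sample. A line $u$ is *attached* to $q\in X$ if at least $L$ of its neighbours in $X$ are within distance $L$ of $q$ in $G[X]$. Adding edges to $G$ preserves attachment.

Take also $L$ random orders of $X$. For each order and each radius $\rho\le L$, the first member of $X$ within distance $\rho$ of $u$ in $G[X+u]$, if there is one, is a *candidate* of $u$. This choice imitates Cohen's least-element lists [4].

**Proposition 5.** *Say that an edge $uv$ fails if there is no candidate of $u$ or $v$ to which both are attached. The expected number of failing edges is $\tilde O(mn/k)$.*

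**Proof.** Take a $(k+1)$-sample $X^+$ with $L$ random orders, and test each edge $uv$ of $G[X^+]$ against $X^+-u-v$. By symmetry, it suffices to show that $\tilde O(k)$ of these edges fail in expectation.

For each edge $uv$ there is $1\le\rho<L$ such that the ball of radius $\rho+1$ about $u$ is at most twice as large as the ball of radius $\rho-1$. With probability at least $1/2$, the $\rho$-balls about $u$ and $v$ then have the same first member. Except with probability $2^{-L}$, this happens in one of the orders.

Fix $\rho$ and an order. Classify the edges whose ends have a common first member $q$ by $q$ and by the distances $i,i+1$ of their ends from $q$. Each vertex occurs in at most two classes. Within each class, repeatedly delete vertices of degree at most $L$. This removes $O(kL)$ edges.

Let $uv$ be a remaining edge, with $u$ at distance $i$. Then $v$ has $L$ other neighbours at distance $i$, so $i\ge1$, and these neighbours keep their distances when $u,v$ are deleted. Also $u$ has $L$ other neighbours at distance $i+1$. Each of them has a neighbour other than $u$ at distance $i$, so they too keep their distances. Thus both ends are attached to $q$. Finally, deleting $v$ does not change the distance from $u$ to $q$, so $q$ is a candidate of $u$.

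Summing over radii and orders completes the proof. $\square$

### A weighted barrier

For an arc $e=(u,v)$ and a vector $y$ on the vertices, write $y_e=y_u-y_v=\chi_e^Ty$. Consider a loopless digraph with $2h\le2k$ vertices and at most $2h^2$ arcs. For positive numbers $s_e$, define
$$V(s)=\min_{M\succ0}\Big\{k^{-4}\operatorname{tr}M-\log\det M+\frac1L\sum_e\big(R_e/s_e^2\big)^L\Big\},\qquad R_e=\chi_e^TM\chi_e .$$
The *weights at $s$* are $\sigma_e=(R_e/s_e^2)^L$, evaluated at the minimizer. They are regularized Lewis weights.

**Proposition 6.** *We have $\sigma_e\le1$ and $\sum_e\sigma_e\le2h$. For every positive $s'$,*
$$-2\sum_e\sigma_e\log\frac{s'_e}{s_e}\le V(s')-V(s)\le\frac1L\sum_e\sigma_e\Big(\big(s_e/s'_e\big)^{2L}-1\Big).\tag{4}$$
*For every vertex vector $\Delta$ with entries in $[-1,1]$,*
$$\max_e(\Delta_e/s_e)^2\le4\sum_e\sigma_e(\Delta_e/s_e)^2+4k^{-3}.\tag{5}$$

**Proof.** At the minimizer,
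$$M^{-1}=k^{-4}I+\sum_e(\sigma_e/R_e)\chi_e\chi_e^T.$$
Each summand is dominated by $M^{-1}$, so $\sigma_e\le1$. Multiplying by $M$ and taking traces gives $k^{-4}\operatorname{tr}M+\sum\sigma_e=2h$.

The upper bound in (4) follows by keeping $M$ fixed. For the lower bound, replace each $L$-th power in $V(s')$ by its tangent at $R_e/s_e^2$, and minimize over the matrix. This gives
$$V(s')-V(s)\ge\log\det\Big(k^{-4}I+\sum_e\frac{\sigma_e}{R_e}\frac{s_e^2}{s_e'^2}\chi_e\chi_e^T\Big)-\log\det M^{-1}.$$
By the Cauchy–Binet formula, the right side is convex in the variables $2\log(s_e/s_e')$. At zero it vanishes and has gradient $\sigma$. This proves (4).

Finally, $R_e\le s_e^2$, so the Cauchy–Schwarz inequality gives
$$(\Delta_e/s_e)^2\le\Delta^TM^{-1}\Delta\le2k^{-3}+\sum_f\sigma_f^{1-1/L}(\Delta_f/s_f)^2 .$$
Now use $\sigma^{1-1/L}\le2\sigma+2^{1-L}$ and $2k^2\,2^{1-L}\le1/2$. $\square$

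If $N^{-O(1)}\le s_e\le2$, then $N^{-O(1)}I\preceq M\preceq k^4I$. The objective is strongly convex on this region, so the ellipsoid method computes the weights within $1/N$ in time $k^{O(1)}$.

### The objective of one phase

Transformation B is carried out in *phases*. At the start of a phase, the remaining flow value is at most $2F$, where $1\le F\le mn/k^c$ and $c$ is a large constant. If that value is at least $F$, the phase will find a flow of value at least $F/(8U)$.

Within a phase, "arc" means a nonterminal arc of the current network, and all such arcs are treated as having capacity one. Put $F'=\lceil F/U\rceil$, and let $\ell$ be the largest power of two not exceeding $\frac1{12}\sqrt{F'/(mn)}$.

Let $Y$ be the set of vertex potentials in $[0,1]$ that equal 1 at the source and 0 at the sink. For $y\in Y$ put
$$s_e=\ell+(-y_e)_+,\qquad b_e=(y_e)_+/\ell,\qquad d_e=\ell+|y_e|.$$
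An arc is *steep* if $y_e>\ell/2$. It is *distorted* between $y$ and $y'$ if $d_e(y)/d_e(y')\notin[1/2,2]$.

Let $k'=\lceil k^{0.9}\rceil$. For each $h\in\{k,k'\}$, draw a family $\mathcal X_h$ of $J=\lceil mn/k^{c_0}\rceil$ independent $h$-samples. The absolute constant $c_0$ is chosen so large that each computation below that costs $k^{O(1)}$ per sample costs at most $mn/k$ in total. Write
$$\langle\,\cdot\,\rangle=\sum_{h\in\{k,k'\}}\frac1{Jh}\sum_{X\in\mathcal X_h}(\,\cdot\,),$$
where $V$, $\sigma$ and sums over $e$ inside the brackets refer to the digraph induced on $X$. Let $H_0$ be the set of arcs that occur in these samples. Define
$$\Phi_0(y)=\sum_{e\text{ terminal}}\operatorname{cap}(e)(y_e)_++\sum_{e\in H_0}(y_e)_+,\qquad\Phi(y)=\Phi_0(y)+\sum_e(y_e-2\ell)_+ .$$
We claim that
$$\min\Phi\le4F,\qquad\text{and}\quad\min\Phi\ge F'/2\ \text{ if the flow value is at least }F.\tag{6}$$

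The first bound follows from the indicator of a minimum cut. For the second, take an acyclic flow of value $F'$ that respects the unit capacities, and count as in [12]. Suppose $m\ge n$, the other case being symmetric. Cut a topological order of the flow after every $a=\lceil\sqrt{F'm/n}\rceil$ rows. At most $an$ cells lie inside segments, and at most $F'$ units cross each boundary. So the arcs carry at most $an+F'm/a\le3\sqrt{F'mn}$ units in total. Hence $\Phi\ge F'-6\ell\sqrt{F'mn}\ge F'/2$.

For $\theta>0$ set
$$P(y)=k^8\Big\langle\sum_eb_e^{3/2}\Big\rangle,\qquad B(y)=\Big\langle V(s)+2\sum_eb_e\Big\rangle+P(y),$$
$$\Psi_\theta=\theta\Phi+B,\qquad\Gamma_\theta(y)=\Psi_\theta(y)-\min_Y\Psi_\theta .$$
By (4), $\langle V\rangle$ varies by $O(L)$ on $Y$. Since $b\le k^{-4}+k^2b^{3/2}$,
$$\Big\langle\sum_eb_e\Big\rangle\le4k^{-3}+k^{-6}P.\tag{7}$$

Whp no cell occurs in more than $L$ samples. By (6), a minimizer of $\Phi$ then has
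$$P\le\frac{4Fk^{11}}{J\ell^{3/2}}\le k^{O(1)}\Big(\frac F{mn}\Big)^{1/4}\le1,$$
provided $c$ is large enough. Comparing any $y\in Y$ with this minimizer gives
$$P(y)+\theta\,(\Phi(y)-\min\Phi)\le\Gamma_\theta(y)+O(L).\tag{8}$$

The sets of steep arcs and of distorted arcs are determined by the signs of $O(mn)$ affine functions in $2N$ variables. There are therefore $N^{O(N)}$ such sets. By Hoeffding's inequality, whp the following holds for all of them: the fraction of $\mathcal X_h$ meeting the set is within $k^{-5}$ of the probability that an $h$-sample meets it.

At most a fraction $3k^{-7}P(y)$ of $\mathcal X_k$ contains a steep arc. Consequently, for every $y\in Y$,
$$\#\{\text{steep arcs at }y\}\le mn\,k^{-5}(1+P(y)).\tag{9}$$

Let $B^y(y')$ be obtained from $B(y')$ by replacing each $V(s(y'))$ by its lower bound in (4), with the weights taken at $s(y)$. Thus $B^y\le B$ and $B^y(y)=B(y)$. Put $\eta=L^{-3}$.

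**Proposition 7.** *Let $y,y'\in Y$, and let $y^*$ minimize $\Psi_\theta$.*

*(a) $B(y+\eta(y'-y))\le(1-\eta)B(y)+\eta B^y(y')$.*

*(b) If $|\theta'/\theta-1|\le\beta\le k^{-0.4}$, then $\Gamma_{\theta'}(y)\le3\Gamma_\theta(y)+O(\beta^2L+k^{-3})$.*

*(c) If $\Gamma_\theta(y)\le1$ and $h\in\{k,k'\}$, then a fresh $h$-sample contains an arc distorted between $y$ and $y^*$ with probability $O(h\Gamma_\theta(y))+\tilde O(k^{-4})$.*

**Proof.** Let $\bar y$ be a convex combination of two potentials, and let $\bar s,\bar b$ be the same combination of their vectors $s,b$. Since $s_e=\ell-y_e+\ell b_e$, we have $\bar s-s(\bar y)=\ell(\bar b-b(\bar y))\ge0$. The lower bound in (4), applied at $s(\bar y)$, gives
$$B(\bar y)\le\Big\langle V(\bar s)+2\sum\bar b_e+k^8\sum\bar b_e^{3/2}\Big\rangle.\tag{10}$$

(a) By (10) and the upper bound in (4), it suffices to show that
$$\big((1+\eta\delta)^{-2L}-1\big)/L\le-2\eta\log(1+\delta)\qquad(-1<\delta\le2/\ell).$$
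For $\delta\le0$, compare derivatives, using $(1+\eta\delta)^{2L+1}\ge1+\delta$. For $\delta>0$, the left side is at most $-2\eta\delta/(1+2L\eta\delta)$. This is enough because
$$\frac1{\log(1+\delta)}-\frac1\delta\ge\frac1{2+\log(1+\delta)}\ge2L\eta .$$

(b) Let stars denote values at $y^*$. Put $\Gamma=\Gamma_\theta(y)$, $\delta_e=s_e/s_e^*-1$ and $\omega(\delta)=\delta-\log(1+\delta)$.

Bound $\Psi_\theta$ from above on the segment from $y^*$ to $y$, using (10), (4) and the convexity of $\Phi$. The bound is exact at $y^*$, so its derivative there is nonnegative. Rearranging gives
$$\Gamma\ge\Big\langle V(s)-V(s^*)+2\sum\sigma_e^*\delta_e\Big\rangle+k^8\Big\langle\sum\big(\sqrt{b_e}-\sqrt{b^*_e}\big)^2\big(\sqrt{b_e}+\tfrac12\sqrt{b_e^*}\big)\Big\rangle.\tag{11}$$
By (4), the first term is at least $2\langle\sum\sigma_e^*\omega(\delta_e)\rangle\ge0$.

Since $\delta^2\le2(1+|\delta|)\omega(\delta)$, we obtain $\langle\sum\sigma^*_e|\delta_e|\rangle=O(\Gamma+\sqrt\Gamma)$. By (11), $|\langle V(s)-V(s^*)\rangle|$ obeys the same bound. Applying Cauchy–Schwarz to the second term of (11) gives $|P-P^*|=O\big(\sqrt{\Gamma(P+P^*)}\big)$. Together with (7) and (8), this yields
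$$|B(y)-B(y^*)|=O\big(\Gamma+\sqrt{L\Gamma}+k^{-3}\big).$$

Apply this estimate at $\theta'$, and use $\Psi_{\theta'}=(\theta'/\theta)\Psi_\theta+(1-\theta'/\theta)B$. For $\Gamma'=\Gamma_{\theta'}(y)$ we get
$$\Gamma'\le2\Gamma+\beta\,O\big(\Gamma'+\sqrt{L\Gamma'}+k^{-3}\big),$$
which implies (b).

(c) Fix a small constant $\epsilon>0$. By (11), (8) and Markov's inequality, all but a fraction $O(h\Gamma)+\tilde O(k^{-4})$ of the samples in $\mathcal X_h$ satisfy
$$\sum\sigma_e^*\omega(\delta_e)\le\epsilon\qquad\text{and}\qquad b_e,b_e^*\le k^{-2}\ \text{ for all their arcs}.$$
In such a sample, $\delta_e=(y^*-y)_e/s_e^*+O(k^{-2})$. By (5), $\bar\delta=\max|\delta_e|$ satisfies $\bar\delta^2=O(\epsilon(1+\bar\delta)+k^{-3})$. Hence $\bar\delta\le1/4$. As $d_e=s_e+\ell b_e$, no arc of the sample is distorted. The uniform estimate preceding (9) transfers the bound to a fresh sample. $\square$

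### Finding the relevant arcs

Arcs have two *directions*, from rows to columns and from columns to rows. For each direction we keep one instance of Proposition 3 throughout all phases and transformations. We also keep a list of cells, the *archive*. A cell is archived whenever its entry of $x$ changes.

The following procedure is applied at potentials $y$ with $\Gamma_\theta(y)\le1$.

**Survey Procedure.**

1. Draw $10L$ fresh $k$-samples, with their random orders. For each direction and each *scale* $r\in\{\ell,2\ell,4\ell,\dots,4\}$, let $G_r$ be the undirected graph of arcs of that direction with $d_e\le r$. A *hub* $g$ consists of a direction, a scale $r$, one of the samples and a member $q$ of it. The hub *covers* a pair $e=(u,v)$ of its direction if both lines are attached to $q$ in $G_r$ and
$$\lfloor16(y_v+2\ell)/r\rfloor-\lfloor16y_u/r\rfloor\ge2.\tag{12}$$
An arc passes the *quick test* if it is covered by a hub whose $q$ is a candidate of one of its ends.
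2. From $k$ random cells of each line, estimate the fraction of its cells holding an arc that fails the quick test. Call the line *crowded* if the estimate is at least $k^{-0.2}/2$.
3. For each direction, submit to Proposition 3 the set of uncovered cells that lie inside a block and on no crowded line. Inspect each listed cell, and archive it if it holds an arc of that direction.
4. Return the set $H$ consisting of the arcs on crowded lines and the archived arcs that fail the quick test.

Condition (12) implies $2\ell-y_e>r/16$, and it is implied by $2\ell-y_e\ge r/8$.

There are $\tilde O(k)$ hubs. An attached line has $|y_u-y_q|\le(L+1)r$, so the pairs covered by one hub form $O(L)$ rectangles. The cells between different blocks also form a union of $O(L)$ rectangles, because the two block numbers differ in some bit. Thus the sets in step 3 have the required form.

An unarchived cell has never changed, so an earlier inspection of it remains valid. Therefore **every arc outside $H$ is covered**.

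An arc that is not steep has $2\ell-y_e\ge d_e$, so it satisfies (12) at the least scale $r\ge d_e$. By Proposition 5, (8) and (9), the expected number of arcs failing the quick test is $\tilde O(mn/k)$. Whp, the true fraction in step 2 is at least $k^{-0.2}/4$ on crowded lines and at most $k^{-0.2}$ on the others. Hence both $|H|$ and the total length of the crowded lines have expectation $\tilde O(mnk^{-0.8})$.

Attachments and candidates are tabulated in time $Nk^{O(1)}$. After that, a quick test costs $\tilde O(1)$.

### Improving the potentials

**Improvement Procedure.** Perform a survey at $y$. Regard each covered arc as *assigned* to the first hub that covers it.

For each line $u$ attached to a hub $g$, compute an integer $\kappa_{ug}$ that overestimates, by at most $|u|/k^3$, the number of arcs at $u$ assigned to $g$. Sampling $k^7$ cells per line achieves this whp.

Up to an additive constant, $B^y(y')$ is a sum of functions of single differences $y'_e$. These functions are convex because $\sigma_e\le1$. Interpolating each of them at $k^{O(1)}$ points, spaced geometrically in $s_e$ and in $b_e$, gives a convex piecewise linear function $\hat B$ with
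$$B^y\le\hat B\le B^y+k^{-2}(1+P).$$
The additive constant need not be computed.

Let $\zeta$ be a power of two within a factor two of $k^2/(\theta mn)$. For a set $W$ of lines, let $H_W$ consist of $H$ and all arcs on lines of $W$. The *model* has variables $y'\in Y$ and $y'_g\in[0,1]$, and objective
$$\hat\Psi=\hat B(y')+\theta\Big[\Phi_0(y')+\sum_{e\in H_W}(y'_e-2\ell-\zeta)_++\sum_{u\notin W,\,g}\kappa_{ug}\big(\pm(y'_u-y'_g)-4Lr_g-\zeta\big)_+\Big].$$
The sign is $+$ when $u$ is on the tail side of the direction of $g$, and $-$ otherwise.

Minimizing $\hat\Psi$ is the dual of a minimum-cost circulation problem, so (T1) applies. An optimal circulation supplies multipliers $f_e\in[0,1]$ and $\phi_{ug}\in[0,\kappa_{ug}]$. By duality, the minimum is unchanged if each term of the last two sums is replaced by its multiplier times the expression inside $(\cdot)_+$. Call the resulting function the *Lagrangian*.

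Put $\tau_u=|u|/k$, and call $u$ *busy* if the multipliers at $u$ sum to more than $\tau_u$.

Start with $W=\emptyset$. Repeat $L^2$ times: solve the model and add the busy lines to $W$. Take the solution $y'$ of least model value, and return $y^+=y+\eta(y'-y)$.

All model data can be chosen dyadic with $O(L)$ bits, since we use only $\theta=N^{\pm O(1)}$. The function $\Psi_\theta$ is $N^{O(1)}$-Lipschitz, so rounding $y^+$ to $O(L)$ bits is absorbed in the error terms below.

**Proposition 8.** *Let $\Gamma_\theta(y)\le k^{-1.01}$. Then the lines added to $W$ have total length $\tilde O(mn/k)$, and $\Gamma_\theta(y^+)\le\Gamma_\theta(y)+\tilde O(k^{-2})$. With probability at least $1/2$,*
$$\Gamma_\theta(y^+)\le(1-\eta)\Gamma_\theta(y)+\tilde O(k^{-2}).$$

**Proof.** Drop the subscript $\theta$, and fix a minimizer $y^*$ of $\Psi$ before the survey.

*The effect of a step.* Consider any of the models, any point of it, and the corresponding $y^+$. An arc $e\notin H_W$ is assigned to some hub $g$, and (12) gives
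$$y_e^+-2\ell\le-(1-\eta)r_g/16+\eta y'_e\le\eta(y_e'-8Lr_g).$$
So its term in $\Phi(y^+)$ is at most $\eta$ times one unit of each of its two hub terms, plus $2\zeta$. For arcs of $H_W$, use convexity, with a loss of at most $\zeta$. These losses occur only for arcs that are steep at $y^+$. By Proposition 7(a), (8) and (9),
$$\Gamma(y^+)\le(1-\eta)\Gamma(y)+\eta\big(\hat\Psi-\Psi(y^*)\big)+O(k^{-3})\big(L+\Gamma(y^+)\big).\tag{13}$$
In particular, $\min\hat\Psi\ge\Psi(y^*)-\tilde O(1)$.

Evaluate the Lagrangian at $y'=y$ and $y'_g=y_q$. The expressions belonging to hubs and to arcs that are not steep are at most $-\zeta$. Hence
$$\min\hat\Psi\le\Psi(y)+\tilde O(k^{-2})-\theta\zeta\Big(\sum\phi_{ug}+\sum_{e\text{ not steep}}f_e\Big).$$
With (13), this proves the second assertion. With (9), it shows that all multipliers sum to $\tilde O(mn/k^2)$, which proves the first. It remains to show that, with probability at least $1/2$, some model has minimum at most $\Psi(y^*)+\tilde O(k^{-2})$.

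*The hub terms at $y^*$.* Let $T$ be the set of cells with an arc distorted between $y$ and $y^*$. By Proposition 7(c), Proposition 4 applies to $T$ with $h=k$. With probability $1-o(1)$, every sample of the survey has the following three properties.

- It contains no cell of $T$.
- For each nonexceptional line $v$, fewer than $L$ of its members meet $v$ in a cell of $T$.
- For each line $u$ and each direction, fewer than $L$ of its members are other ends of the first $\lfloor10\tau_u\rfloor$ arcs at $u$, in a fixed order of decreasing $y_e^*$.

The first follows from Proposition 7(c). For the other two, each count is binomial with mean at most 10, so it reaches $L$ with probability at most $10^L/L!$. Assume all three properties.

Put $\alpha_e=(y_e^*-2\ell-\zeta)_+$, and let $n_u(\xi)$ be the number of arcs at $u$ with $\alpha_e>\xi$. Evaluate the hub expressions at $y'=y^*$ and $y'_g=y_q^*$. We claim that, if some hub expression at $u$ exceeds $\xi>0$, then
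$$n_u(\xi)\ge10\tau_u,\qquad\sum_{g:\ \text{expression}>\xi}\kappa_{ug}\le2n_u(\xi).\tag{14}$$

Take such a hub, and call a line $v$ *close* if $|y_v^*-y_q^*|\le2(L+1)r$. An arc of the hub's direction between $u$ and a close line has $\alpha_e>\xi$.

By the first property, the sample members within distance $L$ of $q$ differ from $y_q^*$ by at most $2Lr$. At least $L$ of them are neighbours of $u$. The third property now gives the first inequality in (14).

By the second property, every attached nonexceptional line has an undistorted edge of $G_r$ to one of those members, so it is close. By Proposition 4, at most $2\tau_u$ arcs at $u$ have an exceptional other end. The errors in the $\kappa_{ug}$ total at most $\tau_u$. So the sum in (14) is at most $n_u(\xi)+3\tau_u\le2n_u(\xi)$, as claimed.

*Progress of the repetitions.* Define
$$Q_u=\int_0^\infty n_u(\xi)\,\mathbf 1[n_u(\xi)\ge10\tau_u]\,d\xi,$$
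which does not depend on $W$. Fix one repetition, and put $f_e=0$ outside $H_W$.

Integrating (14) over $\xi$ shows that the hub expressions at $u$, weighted by $\phi$, total at most $2Q_u$. If $u$ is not busy, they total at most $0.1Q_u$, and moreover
$$\sum_{e\text{ at }u}(1-f_e)\alpha_e\ge\int_0^\infty(n_u(\xi)-\tau_u)_+\,d\xi\ge0.9Q_u .$$

Let $Q'$ and $Q''$ be the sums of $Q_u$ over the busy lines outside $W$ and over the other lines outside $W$, respectively. Each arc has two ends, so $\sum_e(1-f_e)\alpha_e\ge0.45Q''$. Evaluating the Lagrangian at $y^*$ gives
$$\min\hat\Psi\le\Psi(y^*)+\tilde O(k^{-2})+\theta\,(2Q'-0.35Q'').$$

If the last term is nonpositive, we are done. Otherwise $Q'>Q''/6$, and adding the busy lines multiplies $\sum_{u\notin W}Q_u$ by at most $6/7$. Initially $\theta\sum_uQ_u\le N^{O(1)}$. So within $O(L)$ repetitions the last term is at most $k^{-2}$, and (13) completes the proof. $\square$

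We can now bound the cost of a whole sequence of transformations.

**Proposition 9.** *There is a constant $c$ such that any $\tilde O(1)$ successive applications of Transformation B, each with flow value at most $mn/k^c$, can be performed correctly in total time $O(mn)$ with probability at least $0.9$. Blocks and targets may be chosen adaptively, and up to $mn/k$ entries of $x$ may be altered between applications.*

**Proof.** *One phase.* Begin with $\theta=N^{-O(1)}$ so small that $\theta\Phi\le k^{-2}$ on $Y$. From any $y\in Y$, take $L^5$ steps of size $\eta$, each towards a minimizer of the current $\hat B$. By Proposition 7(a), this gives $\Gamma_\theta(y)=\tilde O(k^{-2})$.

Until $\theta\ge N^3$, multiply $\theta$ by $1+k^{-0.51}$, with rounding, and apply the Improvement Procedure $L^5$ times. By Proposition 7(b), each increase leaves $\Gamma_\theta=\tilde O(k^{-1.02})$. By Proposition 8, the improvements preserve this bound and whp restore $\Gamma_\theta=\tilde O(k^{-2})$. A phase thus uses $\tilde O(k^{0.51})$ surveys. By (8), it ends with
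$$\Phi(y)\le\min\Phi+O(L/N^3).\tag{15}$$

Perform a last survey, and let $\Phi_H$ be $\Phi$ with its last sum restricted to $H$. A step of size $\ell/32$ from $y$ towards a minimizer of $\Phi_H$ keeps $y_e\le2\ell$ on all covered arcs. Convexity and (15) give
$$\min\Phi_H\ge\min\Phi-O\big(L/(\ell N^3)\big)=\min\Phi-o(1).$$

If the flow value is at least $F$, then (6) gives $\min\Phi_H\ge F'/4$. At the indicator of a cut, $\Phi_H$ is at most twice the capacity of that cut in the network formed by $H$, $H_0$ and the terminal arcs. This network therefore carries at least $F/(8U)$ units. We end the phase by augmenting along its maximum flow.

*One transformation.* After $9U$ phases the remaining value is below $F$, and we halve $F$. Let $F$ run through the powers of two down to 1. After $\tilde O(1)$ phases the flow is maximum.

To obtain the cut, run one more phase with $F=1$. Now $\min\Phi=0$, so (15) gives $y_e\le3\ell$ on all arcs and $y_e<0.1$ on all remaining terminal arcs. Since $6\ell\min(m,n)\le1/2$, some threshold in $[0.1,0.9]$ is farther than $3\ell$ from the potentials of all lines of the less numerous side. The vertices above this threshold form a cut of residual capacity zero.

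*The size of the archive.* Divide a phase into $\tilde O(k^{0.46})$ *epochs*, in each of which $\theta$ changes by a factor at most $1+k^{-0.46}$. An epoch has $\tilde O(k^{0.05})$ surveys. We show that they archive $\tilde O(mn/k)$ cells in all.

Let $y^\circ$ minimize $\Psi_{\theta^\circ}$, where $\theta^\circ$ is the first parameter of the epoch. By Proposition 7(b), every surveyed $y$ has $\Gamma_{\theta^\circ}(y)=\tilde O(k^{-0.92})=o(1/k')$. Let $T^\circ$ be the set of arcs distorted between $y^\circ$ and at least one of these $y$.

By Propositions 7(c) and 4 with $h=k'$, all but $\tilde O(mnk^{-1.75})$ arcs of $T^\circ$ lie on lines of total length $\tilde O(mnk^{-0.85})$. A survey archives at most a fraction $k^{-0.2}$ of any line. So the epoch archives
$$\tilde O\big(mnk^{-1.75}+k^{0.05}k^{-0.2}mnk^{-0.85}\big)=\tilde O(mn/k)$$
arcs of $T^\circ$. By (9), the steep arcs contribute less.

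For each direction and scale $r\le2$, let $G_r^\circ$ consist of the arcs outside $T^\circ$ with $d_e(y^\circ)\le r$. It is contained in the graph $G_{2r}$ of every survey of the epoch. By Proposition 5 and Markov's inequality, all but $\tilde O(mn/k)$ edges of $G_r^\circ$ have the following property: with probability at least $1/2$, both ends are attached to a common member of a $k$-sample.

Take such an edge $e$, with $r$ the least scale that is at least $d_e(y^\circ)$. Whenever $e$ is not steep, $2\ell-y_e\ge d_e(y)\ge r/4$, so (12) holds at scale $2r$. Hence a single sample covers $e$ with probability at least $1/2$. Whp, each survey covers *all* arcs for which this probability is at least $1/2$, since it draws $10L$ samples. So $e$ is not archived by any survey of the epoch at which it is not steep. This proves the bound for an epoch.

Surveys therefore archive $\tilde O(mnk^{-0.54})$ cells in total. Changes of $x$ add $\tilde O(mnk^{-0.8})$ cells in expectation.

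*Total time.* There are $\tilde O(k^{0.51})\le k$ surveys, as Proposition 3 requires. Each cell is listed at most once per direction, so listing and inspection cost $O(mn)$.

Scanning the archive costs $\tilde O(k^{0.51}mnk^{-0.54})=o(mn)$. Scanning crowded and busy lines and solving the flow problems cost $\tilde O(k^{0.51}mnk^{-0.8})=o(mn)$ in expectation. The remaining work is $\tilde O(mn/k)$ per survey. Markov's inequality completes the proof. $\square$

## 3 THE EXPECTED LINEAR-TIME ALGORITHM FOR (P)

Let $c$ be the constant of Proposition 9, taken to be an integer.

**Balancing Algorithm for (P)**

**Step 0: Initial solution.** Apply Proposition 2 with all $z_j=0$ and accuracy $k^{-2c}$ to obtain a feasible $x$.

**Step 1: Initial block.** Put all lines in one block. Give it the interval $[0,2^a]$, where $a=\lceil\log_2(mU)\rceil$.

**Step 2: Balancing.** Let $z_j$ be the midpoint of the interval of the block containing column $j$. Apply Transformation B once, to all blocks together.

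**Step 3: Splitting.** Split each block into its part in $C$ and its part outside $C$. Give the first part the upper half of the interval and the second the lower half. If the intervals have length greater than one, return to Step 2.

**Step 4: Verification.** Check that $x$ is feasible, that each load lies in the interval of its block, and that no residual arc leads from a block to one with a lower interval. If so, return $x$. Otherwise restart.

A run is also abandoned and restarted if it takes more than a sufficiently large constant times $mn$ operations.

**Proposition 10.** *Under (3), the Balancing Algorithm returns a balanced, and hence optimal, solution of (P) in expected time $O(mn)$.*

**Proof.** Suppose the checks of Step 4 succeed. The intervals have length one, so a residual path from $j$ to $j'$ implies $t_j\le t_{j'}+1$. By Proposition 1, $x$ is balanced.

If the transformations are performed correctly, the checked properties hold throughout the run. Indeed, each load moves towards its target without crossing it, cells between blocks do not change, and no residual arc inside a block leaves $C$.

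Next we bound the flow values. Let one execution of Step 2 change the loads by $\Delta_j$. The total load of each block is preserved, so $\sum t_j^2$ decreases by the same amount as $\sum(t_j-z_j)^2$. That amount is at least $\sum\Delta_j^2$.

Whp, Step 0 leaves $\sum t_j^2$ within $m^2nk^{-2c}$ of its minimum. Then every flow value is at most
$$\sum_j|\Delta_j|\le\Big(n\sum_j\Delta_j^2\Big)^{1/2}\le mn/k^c .$$

Step 2 is executed $O(L)$ times, so Proposition 9 applies. Steps 0 and 4 cost $O(mn)$, and Steps 1 and 3 cost $\tilde O(N)$ in all. Each run thus succeeds within its time limit with probability at least $1/2$. $\square$

**Proposition 11.** *Assume (3). Let $f_1,\dots,f_n$ be nondecreasing integer functions on $\{0,\dots,mU\}$, bounded in absolute value by $N^{O(1)}$, that can be evaluated in constant time. Then $\max_jf_j(t_j)$ can be minimized subject to (2) in expected time $O(mn)$.*

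**Proof.** For an integer $\lambda\ge\max_jf_j(0)$, put $z_j(\lambda)=\max\{t:f_j(t)\le\lambda\}$. The optimum is at most $\lambda$ exactly when $D^*=0$ for these targets.

Put $\epsilon=k^{-2c-1}$, and accept $\lambda$ if the estimate of Proposition 2, with accuracy $\epsilon$, is at most $\epsilon$. Binary search finds an accepted $\lambda_0$ whose predecessor is rejected or out of range. Whp, the optimum is at least $\lambda_0$. Proposition 2 also gives a feasible $x$ with $D(x)\le3\epsilon$, and therefore
$$\sum_j(t_j-z_j(\lambda_0))_+\le mn/k^c .$$

Now search over $\lambda\ge\lambda_0$ by bisection, applying Transformation B with one block and targets $z_j(\lambda)$. The optimum is at most $\lambda$ exactly when no excess remains. The displayed sum never increases and bounds every flow value, so Proposition 9 applies.

When excess remains, the columns of $C$ satisfy
$$\sum_i\Big(p_i-\sum_{j\notin C}a_{ij}\Big)_+>\sum_{j\in C}z_j(\lambda),$$
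which certifies that the optimum exceeds $\lambda$. In time $O(mn)$, we check the best solution found and, unless its value is $\max_jf_j(0)$, the certificate for the preceding value. We restart on failure as before. $\square$

**Illustrative example.** The outer steps can be followed on the $5\times5$ instance of [6], starting from the solution given there with loads $(2,3,2,0,0)$ and the interval $[0,4]$. For target 2, one unit moves from column 2 to column 4, and $C=\emptyset$ gives the interval $[0,2]$. For target 1, one unit moves from column 1 to column 5, and $C$ contains all lines. The loads $(1,2,2,1,1)$ lie in $[1,2]$, so the solution is balanced.

**Remark 1.** The bound $O(mn)$ is optimal for array input. If each row has a single one in a random position and $p_i=1$, then finding a feasible solution already takes $\Omega(mn)$ expected probes.

**Remark 2.** When $\min(m,n)\ge N^{0.51}$, the preprint [19] is not needed. By [2, Theorem 1.4], a minimum-cost flow with polynomially bounded integer data, $\mu$ arcs and $\nu$ vertices can be found whp in time $\tilde O(\mu+\nu^{1.5})$. Prices then follow from the near-linear shortest path algorithm of [1]. After parallel arcs are removed by copying vertices, our models have $\nu=Nk^{O(1)}$, so $\nu^{1.5}\le mn/k$.

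**Remark 3.** Unlike the algorithm of [6], this one is randomized. We have not obtained the bound $O(mn)$ deterministically, for matrices thinner than (3) allows, or for entries larger than polylogarithmic. For sufficiently sparse matrices given as lists, the bound of [19] remains smaller.

## References

[1] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. *Negative-weight single-source shortest paths in near-linear time.* FOCS 2022.

[2] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances.* STOC 2021; arXiv:2101.05719.

[3] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. *Maximum flow and minimum-cost flow in almost-linear time.* FOCS 2022.

[4] E. Cohen. *Size-estimation framework with applications to transitive closure and reachability.* J. Comput. System Sci. 55 (1997).

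[5] D. Coppersmith. *Rapid multiplication of rectangular matrices.* SIAM J. Comput. 11 (1982).

[6] V.V.T. Dung. *A strongly polynomial-time algorithm for a class of integer programming problems.* East-West J. of Mathematics 13 (2011), 67–78.

[7] J. Fakcharoenphol, B. Laekhanukit and D. Nanongkai. *Faster algorithms for semi-matching problems.* ACM Trans. Algorithms 10 (2014).

[8] A. Frank and K. Murota. *Decreasing minimization on M-convex sets: algorithms and applications.* arXiv:2007.09618.

[9] M. Frank and P. Wolfe. *An algorithm for quadratic programming.* Naval Res. Logist. Quart. 3 (1956).

[10] M.T. Goodrich and M. Mitzenmacher. *Invertible Bloom lookup tables.* Allerton 2011; arXiv:1101.2245.

[11] N.J.A. Harvey, R.E. Ladner, L. Lovász and T. Tamir. *Semi-matchings for bipartite graphs and load balancing.* J. Algorithms 59 (2006).

[12] D.R. Karger and M.S. Levine. *Finding maximum flows in undirected graphs seems easier than bipartite matching.* STOC 1998.

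[13] K.G. Larsen and R. Williams. *Faster online matrix-vector multiplication.* SODA 2017; arXiv:1605.01695.

[14] Y.T. Lee and A. Sidford. *Path finding methods for linear programming.* FOCS 2014.

[15] J. Li. *Balancing weights, directed sparsification, and augmenting paths.* arXiv:2604.14633 (2026).

[16] N.D. Nghia and V.V.T. Dung. *A polynomial-time algorithm for solving a class of discrete optimization problems.* J. Computer Science and Cybernetics 15 (1999), 8–13 (in Vietnamese).

[17] N. Pippenger and M.J. Fischer. *Relations among complexity measures.* J. ACM 26 (1979).

[18] R. Smolensky. *Algebraic methods in the theory of lower bounds for Boolean circuit complexity.* STOC 1987.

[19] A. Wice. *Maximum flow and minimum-cost flow in near-linear time.* arXiv:2612.21496 (2026).

[20] R. Williams. *Nonuniform ACC circuit lower bounds.* J. ACM 61 (2014).
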